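# Approximating the row-wise backward error for the equality constrained least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-wise stability theorems for equality constrained least squares assert that a certain backward error is small. We ask how accurately this error can be computed for a given approximate solution $y$. For rational data satisfying the usual rank conditions, we determine it in deterministic polynomial time to within a factor $O(\sqrt{\log n})$, where $n$ is the number of unknowns. The factor improves to $O((\log n)^{1/4})$ when $\|y\|_2$ is bounded. Neither factor depends on the number of rows, their scaling, or the conditioning. Conversely, no constant factor is achievable unless P = NP, even without constraints and with $y=0$. Lowering either exponent would improve the $O(\sqrt{\log h})$ ratio known for the width of a set of $h$ points. We also give a cruder two-sided estimate that uses only least squares solutions and matrix 2-norms.

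**Key words.** constrained least squares problem, row-wise backward error, semidefinite programming, hardness of approximation

**AMS subject classifications.** 65F20, 65G50, 68Q17, 90C22

## 1. Introduction.

Let $y$ be an approximate solution of the equality constrained least squares (LSE) problem

$$\min_{Bx=d}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{p\times n},\tag{1.1}$$

and put

$$C=\begin{bmatrix}B\\A\end{bmatrix},\qquad f=\begin{bmatrix}d\\b\end{bmatrix},\qquad G=[\,C\ \ f\,],\qquad q=p+m.$$

Our standing assumptions are $\operatorname{rank}(B)=p$ and $\operatorname{rank}(C)=n$. The ordinary least squares (LS) problem is the case $p=0$. For tolerances $w_i>0$, the *row-wise backward error* of $y$ is

$$\eta=\inf\Big\{\max_i\frac{\|\Delta G(i,:)\|_2}{w_i}\ :\ y\text{ solves (1.1) with data }G+\Delta G\Big\}.$$

No rank condition is imposed on the perturbed data. The *relative* error has $w_i=\|G(i,:)\|_2$, with zero rows deleted.

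Row-wise analysis goes back to Powell and Reid [15], and Cox and Higham [5] carried it out for elimination methods for (1.1). Having no way to evaluate $\eta$, they tested their theorems with an upper bound from [4]. That bound fixes the perturbation of the constraints, minimizes the rest in the Frobenius norm, and measures the result row by row.

Related backward errors are well understood. For a linear system, the formula of Rigal and Gaches [16] can be applied to each row. For the LS problem in the Frobenius norm there is the formula of Waldén, Karlson, and Sun [18], an estimate accurate to a factor $\sqrt2$ [8], [11], and a recent variational characterization [10]. For constrained problems there are normwise linearized estimates [7]. Equilibrating the rows does not reduce $\eta$ to these cases, because it changes the solution.

Both the bound used in [5] and linearization can be wrong by an arbitrarily large factor. Take $p=0$, $y=0$, and

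$$G=\begin{bmatrix}1&0&0\\1&0&0\\0&\delta&\delta\end{bmatrix}.$$

Adding $[\,0\ \ {-\delta}\ \ \delta\,]/\sqrt2$ to the first row and subtracting it from the second makes $y$ exact, so the relative error is at most $\delta$. Zeroing $b_3$ also makes $y$ exact, so a perturbation of least Frobenius norm has norm at most $\delta$. For such a perturbation the second normal equation gives $|(a_{32}+\Delta a_{32})(b_3+\Delta b_3)|\le\delta^2/2$, and hence the third row changes by a relative amount exceeding $1/5$. The linearized normal equations require $\Delta a_{32}+\Delta b_3=-\delta$, a relative change of at least $1/2$.

In this work we ask how well $\eta$ can be computed at all. We know of no earlier estimate with a guaranteed ratio, and of no study of its complexity. In section 2 we eliminate $\Delta G$ and obtain a first two-sided estimate. In sections 3 and 4 we compute, in polynomial time for rational data, a number $\widehat\eta$ with

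$$\widehat\eta\le\eta\le c\min\{L,\ \nu\sqrt L\}\,\widehat\eta,\qquad L=\sqrt{\log(2+\min(m,n))},\quad \nu=\sqrt{1+\|y\|_2^2},\tag{1.2}$$

where $c$ is an absolute constant. In section 5 we show that the relative error for the LS problem can encode the width of a point set. It follows that the factor in (1.2) cannot be replaced by a constant unless P = NP.

Semidefinite relaxation with random rounding is due, in the forms we need, to Nemirovski, Roos, and Terlaky [12] and Nesterov [13]. Our use of an Auerbach basis is modelled on $\ell_1$ row sampling [6]. The additional difficulty here is that the rounded vector must lie near a quadric while staying away from the origin, which is on that quadric. The hardness of the width is due to Brieden [3] and Varadarajan, Venkatesh, Ye, and Zhang [17]. An earlier hardness result for structured perturbations is that of Poljak and Rohn [14] on robust nonsingularity.

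## 2. Eliminating the perturbations.

Define

$$W=\operatorname{diag}(w_i),\qquad J=\operatorname{diag}(0_p,I_m),\qquad r=f-Cy,\qquad z=\begin{bmatrix}-y\\1\end{bmatrix},$$

so that $\|z\|_2=\nu$. The vector $y$ solves the problem with data $[\,\widetilde C\ \ \widetilde f\,]=G+\Delta G$ if and only if some $t\in\mathbb R^q$ satisfies

$$\widetilde f-\widetilde Cy=Jt,\qquad \widetilde C^Tt=0.$$

Here $t$ consists of the Lagrange multipliers followed by the residual. These equations imply $\widetilde f^Tt=\|Jt\|_2^2$, so they are equivalent to

$$\Delta G\,z=Jt-r,\qquad \Delta G^Tt=-h,\qquad h=\begin{bmatrix}C^Tt\\F(t)\end{bmatrix},\tag{2.1}$$

where $F(t)=f^Tt-\|Jt\|_2^2$. This suggests the quantities

$$\psi_1(t)=\frac{\|W^{-1}(Jt-r)\|_\infty}{\nu},\qquad \psi_2(t)=\frac{\|C^Tt\|_2}{\|Wt\|_1},\qquad \psi_3(t)=\frac{|F(t)|}{\|Wt\|_1},$$

with $\psi_2(0)=\psi_3(0)=0$. Let $\psi=\max(\psi_1,\psi_2,\psi_3)$ and $\psi_*=\inf_t\psi(t)$. The identity $F(t)=t^T(r-Jt)+y^TC^Tt$ gives

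$$z^Th=t^T(r-Jt),\qquad \psi_3\le\nu\psi_1+\|y\|_2\psi_2.\tag{2.2}$$

**Lemma 2.1.** *For every $t$ we have $\eta^2\le\psi_1(t)^2+\psi_2(t)^2+\psi_3(t)^2$. Moreover, $\psi_*\le\eta\le\sqrt3\,\psi_*$.*

*Proof.* If (2.1) holds and $\|\Delta G(i,:)\|_2\le\epsilon w_i$ for all $i$, then $|Jt-r|\le\epsilon\nu w$ and $\|h\|_2\le\epsilon\|Wt\|_1$. Thus $\psi_*\le\eta$. Conversely, given $t$, let

$$\Delta G=\frac{(Jt-r)z^T}{\nu^2}-\frac{W\operatorname{sign}(t)}{\|Wt\|_1}\,h^T\Big(I-\frac{zz^T}{\nu^2}\Big),$$

omitting the second term if $t=0$. By (2.2) this matrix satisfies (2.1). The $i$th rows of its two terms are orthogonal, with norms at most $w_i\psi_1$ and $w_i(\psi_2^2+\psi_3^2)^{1/2}$. □

Replacing the 1-norm and the $\infty$-norm by the 2-norm yields a first estimate. For $N>0$ consider the LS problem

$$\min_t\Big\|\begin{bmatrix}\nu^{-1}W^{-1}r\\0\end{bmatrix}-T_Nt\Big\|_2,\qquad T_N=\begin{bmatrix}\nu^{-1}W^{-1}J\\N^{-1}C^T\end{bmatrix}.$$

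The matrix $T_N$ has full column rank because $\operatorname{rank}(B)=p$. Denote the solution by $t_N$ and the residual norm by $\rho_N$, and put

$$e(N)=\Big(\rho_N^2+\frac{\max(0,\,N-\|Wt_N\|_2)^2}{\|WT_N^+\|_2^2}\Big)^{1/2}.$$

**Theorem 2.2.** *The number $\widetilde\eta=\min\{\psi(0),\inf_{N>0}e(N)\}$ satisfies*

$$\widetilde\eta/\sqrt{2q}\ \le\ \eta\ \le\ \sqrt3\,\nu\,\widetilde\eta.$$

*Proof.* By Pythagoras, for every $t$,

$$\nu^{-2}\|W^{-1}(Jt-r)\|_2^2+N^{-2}\|C^Tt\|_2^2=\rho_N^2+\|T_N(t-t_N)\|_2^2.\tag{2.3}$$

For $t\ne0$ take $N=\|Wt\|_2$. The left side is then at most $2q\psi(t)^2$. The right side is at least $e(N)^2$, since $\|W(t-t_N)\|_2\le\|WT_N^+\|_2\|T_N(t-t_N)\|_2$. This proves the lower bound.

Given $N$, choose $v$ with

$$\|Wv\|_2=\|WT_N^+\|_2\|T_Nv\|_2=\max(0,N-\|Wt_N\|_2),$$

and fix its sign so that $v^TW^2t_N\ge0$. Then $t=t_N+v$ has $\|Wt\|_1\ge\|Wt\|_2\ge N/\sqrt2$, and (2.3) gives $\psi_1^2+\psi_2^2/2\le e(N)^2$. By (2.2) and the Cauchy–Schwarz inequality, $\psi_3^2\le(3\nu^2-2)e(N)^2$. Lemma 2.1 now gives $\eta^2\le3\nu^2e(N)^2$, and it also gives $\eta\le\psi(0)$. □

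## 3. A single test.

Fix a rational $\epsilon>0$. We construct a test that accepts whenever $\psi_*<\epsilon/4$, and accepts only if $\psi_*=O(L\epsilon)$. In this section and the next the data are rational, and "poly" denotes a fixed polynomial in their bit length and that of $\epsilon$. We round $\nu$ and the $w_i$ up to powers of 2 in the definition of $\psi$. This decreases $\psi$ by a factor at most 4 and preserves the inequality in (2.2).

Suppose that we seek a vector with $\|Wt\|_1$ of order $N$, and let $\tau=\epsilon N$. The bounds on $\psi_1$ and $\psi_2$ confine it to the convex set

$$\mathcal K_0=\{t:\ \psi_1(t)\le\epsilon,\ \ \|C^Tt\|_2\le\tau,\ \ \|Wt\|_1\le N\}.$$

Two nonconvex requirements remain: $\|Wt\|_1$ must be large and $|F(t)|$ must be small. We start at a point $t_0\in\mathcal K_0$ where the concave function $F$ is nearly maximal, and move until $F$ has fallen to about zero. The danger is that the move cancels $t_0$ and ends near the origin. To guard against this, define

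$$\xi=W\operatorname{sign}(t_0),\qquad \Pi=I-\frac{t_0\xi^T}{\|Wt_0\|_1},$$

with $\xi=0$ and $\Pi=I$ if $t_0=0$. Then $\Pi t_0=0$ and, for all $t$,

$$|\xi^Tt|\le\|Wt\|_1,\qquad \|W\Pi t\|_1\le2\|Wt\|_1,\qquad \|Wt\|_1\le\|W\Pi t\|_1+|\xi^Tt|.\tag{3.1}$$

If the vector sought has $\|W\Pi t\|_1$ large, we work with this seminorm, which does not see $t_0$. Otherwise $|\xi^Tt|$ is large, and we restart inside one of the slabs

$$\mathcal K_j=\{t\in\mathcal K_0:\ |\xi^Tt-j\zeta N|\le\zeta N\},\qquad j\in\mathbb Z,\quad \tfrac1{10}\le|j|\zeta\le1.$$

Here $\zeta=1/(60\gamma^2)$ and $\gamma=700$.

Given a starting point $t_j\in\mathcal K_j$, where $j=0$ is allowed, put

$$\ell=f-2Jt_j,\qquad H=F(t_j)+5\tau,\qquad Q=\frac{\ell\ell^T}{H^2}+\frac JH,$$

the last only when $H>0$. Then

$$F(t_j+\theta v)=H-5\tau+\theta\,\ell^Tv-\theta^2\|Jv\|_2^2.\tag{3.2}$$

We relax $vv^T$ to a symmetric positive semidefinite matrix $X$ satisfying

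$$x_{ii}\le(2\epsilon\nu w_i)^2\ \ (i>p),\qquad \operatorname{tr}(C^TXC)\le4\tau^2,\qquad \operatorname{tr}(WXW)\le4N^2,\tag{3.3}$$

$$\operatorname{tr}(QX)\le4,\qquad\text{and}\quad \operatorname{tr}(QX)\ge\tfrac15\ \text{ if }H>12\tau,\tag{3.4}$$

$$\begin{cases}\xi^TX\xi\le4N^2,\quad \Lambda(X):=\sum_iw_i(\Pi X\Pi^T)_{ii}^{1/2}\ge N/10,&j=0,\\[2pt] \xi^TX\xi\le4\zeta^2N^2,&j\ne0.\end{cases}\tag{3.5}$$

All these sets are convex, lie in balls of radius $2^{\rm poly}$, and have polynomial time separation oracles. (The square roots in $\Lambda$ are handled by one auxiliary variable for each nonzero row of $\Pi$.) By *searching* such a set we mean running the ellipsoid method [9] for polynomially many steps. Any point returned belongs to the set. If the set contains a ball of radius $2^{-\rm poly}$, the search succeeds, and in the case of $\mathcal K_j$ it can maximize $F$ to within $\tau$.

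The range of $N$ is determined by

$$R=\|r\|_1+\epsilon\nu\|w\|_1,\qquad N_-=\tfrac12\epsilon\nu\min_iw_i^2,\qquad N_+=R\|w\|_1+\frac{4R}{\epsilon}\Big(R+\sum_{i,k}|g_{ik}|\Big).$$

**Algorithm RT.** *This algorithm tests whether the row-wise backward error is of order at most $\epsilon$.*

1. If $\psi(0)\le\epsilon$, accept. If $|r_i|>\epsilon\nu w_i$ for some $i\le p$, reject.
2. For each power of 2, $N\in[2N_-,8N_+]$:
   - Search for $t_0\in\mathcal K_0$ maximizing $F$ to within $\tau$. If none is found, go to the next $N$.
   - For each slab, search for $t_j\in\mathcal K_j$ maximizing $F$ to within $\tau$.
   - For each $t_j$ found, including $t_0$, that has $H>0$, search for $X$ satisfying (3.3)–(3.5). If one is found, accept.
3. Reject.

There are polynomially many values of $N$ and a fixed number of slabs, so the algorithm runs in polynomial time.

**Lemma 3.1.** *If $\psi_*<\epsilon/4$, then Algorithm RT accepts.*

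*Proof.* Let $\psi(t)\le\epsilon/4$ and $s=Jt$. Step 1 does not reject, and we may assume $\psi(0)>\epsilon$. Then $|r_i|>\epsilon\nu w_i$ for some $i$, whence $\|Ws\|_1\ge N_-$. Also $\|s\|_1\le R$, so

$$\|Ws\|_1\le N_+,\qquad \max(\|C^Ts\|_2,|F(s)|)\le\epsilon N_+/4.$$

If $\|W(t-s)\|_1\le N_+$, put $t_*=t$. Otherwise put $t_*=s+\theta(t-s)$ with $\theta=N_+/\|W(t-s)\|_1$. Both $C^Tt$ and $F$ are affine on the segment from $s$ to $t$, so in the second case

$$\max(\|C^Tt_*\|_2,|F(t_*)|)\le\tfrac\epsilon4\big(\theta\|Wt\|_1+N_+\big)\le\tfrac\epsilon2\|Wt_*\|_1.$$

In both cases $\psi(t_*)\le\epsilon/2$ and $N_-\le\|Wt_*\|_1\le2N_+$. Hence one of the values of $N$ in step 2 has $N/4\le\|Wt_*\|_1\le N/2$. For this $N$ we have $|F(t_*)|\le\tau$, and $\mathcal K_0$ contains a ball of radius $2^{-\rm poly}$ about $t_*$. So $t_0$ is found.

If $\|W\Pi t_*\|_1\ge N/8$, let $j=0$. Otherwise $|\xi^Tt_*|\ge N/8$ by (3.1), and we let $j$ be the integer nearest to $\xi^Tt_*/(\zeta N)$. This $j$ indexes a slab, which again contains such a ball about $t_*$. In either case $t_j$ is found, and $F(t_j)\ge F(t_*)-\tau$ gives $H\ge3\tau$.

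Put $v=t_*-t_j$, $\alpha=\ell^Tv$, and $\beta=\|Jv\|_2^2$. Taking $\theta=1$ in (3.2) gives

$$H-6\tau\le\beta-\alpha\le H-4\tau.$$

Taking $\theta=1/2$ and using the near optimality of $t_j$ gives $2\alpha-\beta\le4\tau$. It follows that $|\alpha|\le H$ and $\beta\le2H$, so $v^TQv\le3$. If $H>12\tau$, then $|\alpha|+\beta\ge H/2$, and

$$v^TQv\ge(\alpha/H)^2-|\alpha|/H+\tfrac12\ge\tfrac14.$$

The matrix $vv^T$ satisfies the upper bounds in (3.3) and (3.5) with a factor $9/16$ to spare. For $j=0$ it has $\Lambda(vv^T)=\|W\Pi t_*\|_1\ge N/8$. Every inequality therefore holds with a fixed relative margin. Adding a small multiple of $I$ to $vv^T$ gives the centre of a feasible ball of radius $2^{-\rm poly}$, so the search for $X$ succeeds. □

Next we convert $X$ into a direction. Plain Gaussian rounding would lose a factor $\sqrt{\log m}$. To obtain $L$ we remove the large components and then restore the $n+2$ linear forms that matter.

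**Lemma 3.2.** *If $X$ satisfies (3.3)–(3.5), there are an absolute constant $c_1$ and a vector $v$ such that*

1. $|v_i|\le c_1L\epsilon\nu w_i$ *for* $i>p$, *and* $\|C^Tv\|_2\le\gamma\tau$;
2. $v^TQv\le\gamma^2$, *and* $v^TQv\ge\gamma^{-2}$ *if* $H>12\tau$;
3. $\|W\Pi v\|_1\ge N/\gamma$ *if* $j=0$, *and* $|\xi^Tv|\le\gamma\zeta N$ *if* $j\ne0$.

*Proof.* Let $g$ be Gaussian with mean zero and covariance $X$, and let $\sigma_i=x_{ii}^{1/2}$.

Suppose that $Z_i$ are standard normal variables, with any dependence, and that $a_i\ge0$. The indices with $|Z_i|<1/20$ carry an expected weight of at most $\sum a_i/20$. By Markov's inequality they carry more than half the weight with probability at most $1/10$. This observation, and Markov's inequality itself, show that each of the following five inequalities fails with probability at most $1/10$:

$$\begin{gathered}\|C^Tg\|_2^2\le40\tau^2,\qquad (\xi^Tg)^2\le10\,\xi^TX\xi,\qquad \|W\Pi g\|_1\ge\Lambda(X)/40,\\ \operatorname{tr}(QX)/800\le g^TQg\le10\operatorname{tr}(QX).\end{gathered}\tag{3.6}$$

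Now restrict attention to the indices $i>p$ with $\sigma_i>0$. On these indices let $\Sigma=\operatorname{diag}(\sigma_i)$ and $Z=\Sigma^{-1}g$, and let $Y$ consist of the corresponding columns of $[\,C\ \ \ell\ \ \xi\,]^T$. The row space of $Y\Sigma$ has dimension $k\le\min(m,n+2)$.

Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Apply it to this row space with the 1-norm, and extend the functionals by the Hahn–Banach theorem. We obtain a basis $\phi_1,\dots,\phi_k$ and vectors $\chi_1,\dots,\chi_k$ with $\|\phi_l\|_1=\|\chi_l\|_\infty=1$ and $\phi_l^T\chi_{l'}=\delta_{ll'}$. The matrix $P=\sum_l\chi_l\phi_l^T$ satisfies

$$Y\Sigma P=Y\Sigma,\qquad \|Px\|_\infty\le\sum_l|\phi_l|^T|x|.$$

Let $\widetilde Z_i=Z_i$ if $|Z_i|>\kappa$, and $\widetilde Z_i=0$ otherwise. Put $\delta=1/2000$. By the Gaussian tail bound we can choose $\kappa=O(L)$ so that

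$$(k+1)\,\mathbb E|\widetilde Z_i|\le\delta/20,\qquad \mathbb E\widetilde Z_i^2\le\delta^2/40.$$

Each of the following then fails with probability at most $1/10$:

$$\|P\widetilde Z\|_\infty\le\frac\delta2,\qquad \sum w_i\sigma_i|\widetilde Z_i|\le\frac\delta2\sum w_i\sigma_i,\qquad \sum\sigma_i^2\widetilde Z_i^2\le\frac{\delta^2}4\sum\sigma_i^2.$$

Fix an outcome for which these three inequalities and (3.6) all hold. Let $e=\Sigma(P\widetilde Z-\widetilde Z)$, extended by zeros, and let $v=g+e$. Then $C^Te=0$, $\ell^Te=\xi^Te=0$, and

$$|v_i|\le(\kappa+1)\sigma_i\ \ (i>p),\qquad \|We\|_1\le\delta\sum_iw_i\sigma_i,\qquad e^TQe=\frac{\|e\|_2^2}H\le\delta^2\operatorname{tr}(QX).$$

Statement 1 and the case $j\ne0$ of statement 3 follow at once. Statement 2 follows from (3.4), (3.6), and the triangle inequality for the seminorm $(v^TQv)^{1/2}$.

Finally, let $j=0$. Writing $g=\Pi g+(I-\Pi)g$ and taking standard deviations gives

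$$\sum_iw_i\sigma_i\le\Lambda(X)+(\xi^TX\xi)^{1/2}\le21\Lambda(X).$$

Since $\Pi e=e$, we obtain $\|W\Pi v\|_1\ge(1/40-21\delta)\Lambda(X)\ge N/700$. □

**Lemma 3.3.** *If Algorithm RT accepts, then $\psi_*\le c_2\min\{L,\nu\sqrt L\}\,\epsilon$ for an absolute constant $c_2$.*

*Proof.* This is clear if it accepts in step 1. Otherwise take $v$ from Lemma 3.2, with its sign chosen so that $\ell^Tv\le0$. Let $t=t_j+\theta v$ with $0<\theta\le2\gamma$. By (3.1),

$$\begin{aligned}\|Wt\|_1&\ge\tfrac12\theta\|W\Pi v\|_1\ge\theta N/(2\gamma),&&j=0,\\ \|Wt\|_1&\ge|\xi^Tt|\ge(\tfrac1{10}-\zeta-2\gamma^2\zeta)N\ge N/20,&&j\ne0.\end{aligned}$$

In both cases $\|Wt\|_1\ge\theta N/(40\gamma)$, and therefore

$$\psi_1(t)\le(1+c_1\theta L)\epsilon,\qquad \psi_2(t)\le\frac{40\gamma(1+\gamma\theta)}{\theta}\,\epsilon,\qquad \psi_3(t)\le\frac{40\gamma|F(t)|}{\theta N}.\tag{3.7}$$

With $\theta=L^{-1/2}$ the first two bounds are $O(\sqrt L\,\epsilon)$, and (2.2) gives $\psi(t)=O(\nu\sqrt L\,\epsilon)$.

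For the other bound, put $x_1=|\ell^Tv|/H$ and $x_2=\|Jv\|_2/\sqrt H$, so that $x_1^2+x_2^2=v^TQv$. By (3.2),

$$F(t)=-5\tau+H\big(1-D(\theta)\big),\qquad D(\theta)=\theta x_1+\theta^2x_2^2,$$

and $0\le D(1/(2\gamma))\le3/4$. If $H\le12\tau$, the choice $\theta=1/(2\gamma)$ gives $|F(t)|\le7\tau$. If $H>12\tau$, then $\max(x_1,x_2)\ge1/(\sqrt2\gamma)$, so $D(2\gamma)>1$. Some $\theta\in[1/(2\gamma),2\gamma]$ then gives $F(t)=-5\tau$. In either case (3.7) yields $\psi(t)=O(L\epsilon)$. □

## 4. The complete method.

First check in rational arithmetic whether $y$ is the exact solution, and if so return 0. Otherwise start from a power of 2, $\epsilon\ge\psi(0)$, and halve it until Algorithm RT rejects. Return $\widehat\eta=\widehat\epsilon/8$, where $\widehat\epsilon$ is the last value accepted.

**Theorem 4.1.** *Let $G$ and $y$ be rational, with $\operatorname{rank}(B)=p$ and $\operatorname{rank}(C)=n$. Let the tolerances be positive rationals or the row norms of $G$. Then the method runs in deterministic polynomial time, and*

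$$\widehat\eta\le\eta\le c\min\{L,\nu\sqrt L\}\,\widehat\eta,$$

*where $c$ is an absolute constant.*

*Proof.* Since $\widehat\epsilon/2$ is rejected, Lemma 3.1 gives $\psi_*\ge\widehat\epsilon/8$. Since $\widehat\epsilon$ is accepted, Lemma 3.3 bounds $\psi_*$ from above. The inequalities follow from Lemma 2.1.

It remains to bound the number of halvings. The exact solution $x$ satisfies

$$\begin{bmatrix}J&C\\C^T&0\end{bmatrix}\begin{bmatrix}t\\x\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},$$

and the rank conditions make this system nonsingular. By Cramer's rule, the norms of its inverse and its solution, and the number $1/\|x-y\|_2$, are at most $2^{\rm poly}$, where poly now refers to the data alone. The standard perturbation bound for linear systems then gives $\eta\ge2^{-\rm poly}$. By Lemma 3.3, only polynomially many values of $\epsilon$ can be accepted. □

## 5. Hardness of approximation.

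For $M\in\mathbb Q^{l\times k}$ define

$$\omega_1(M)=\min_{x\ne0}\frac{\|Mx\|_\infty}{\|x\|_1},\qquad \omega_2(M)=\min_{x\ne0}\frac{\|Mx\|_\infty}{\|x\|_2}.$$

If the rows of $M$ are the pairwise differences of $h$ points in $\mathbb R^k$, then $\omega_2(M)$ is their *width*, the least distance between two parallel hyperplanes enclosing them. The width can be approximated in polynomial time within a factor $O(\sqrt{\log h})$ [12], [17]. Approximation within any constant factor is NP-hard [3]. For some $\delta_0>0$, approximation within $(\log h)^{\delta_0}$ is impossible in polynomial time unless NP has quasi-polynomial time algorithms [17].

We may assume that $M$ has full column rank, since otherwise $\omega_1=\omega_2=0$. After scaling $M$ by a rational number of polynomial size, we have

$$1\le\omega_1\le\omega_2\le R:=k+l+\sum_{i,j}|m_{ij}|.$$

Let $\delta>0$ be small, put $\rho=\delta^3$, and consider the LS problem with

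$$G=[\,A\ \ b\,]=\left[\begin{array}{ccc|c}I_k&-\delta^2M^T&0&0\\-I_k&0&0&0\\0&\delta I_l&0&0\\0&0&\alpha&\beta\end{array}\right],\qquad w_i=\|G(i,:)\|_2.$$

Here $n=k+l+1$, and $A$ has full column rank when $\alpha\ne0$. In the next lemma and its proof, $O(\cdot)$ hides a fixed polynomial in $R$, and $\delta$ is smaller than the reciprocal of another such polynomial.

**Lemma 5.1.**

(a) *If $(\alpha,\beta)=(\delta\rho,2\rho)$ and $y=\delta^{-1}e_n$, then $\psi_*=(1+O(\delta))\,\delta\rho\,\omega_2/\sqrt2$.*

(b) *If $(\alpha,\beta)=(\rho,\rho)$ and $y=0$, then $\psi_*=(1+O(\delta))\,\rho\sqrt{\omega_1/2}$.*

*Proof.* In both cases $r=\rho e_m$. The tolerances of the four block rows are $1+O(\delta^4)$, $1$, $\delta$, and a number at most $3\rho$. Partitioning $t=(s_1,s_2,s_3,s_4)$ conformally, we have

$$A^Tt=(s_1-s_2,\ \ \delta s_3-\delta^2Ms_1,\ \ \alpha s_4).$$

In case (a), $F(t)=\rho^2-\|t-r\|_2^2$ and $\nu=(1+O(\delta))/\delta$. In case (b), $\nu=1$.

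*Upper bounds.* Take $t=(\theta x,\theta x,\delta\theta Mx,\rho)$. Then $\|A^Tt\|_2=\alpha\rho$ and $\|Wt\|_1\ge2\theta\|x\|_1$.

In case (a) let $\|x\|_2=1$, $\|Mx\|_\infty=\omega_2$, and $\theta=\rho(2+\delta^2\|Mx\|_2^2)^{-1/2}$. Then $F(t)=0$, $\psi_1\le\delta\theta\omega_2$, and $\psi_2\le\delta\rho^2/(2\theta)$.

In case (b) let $\|x\|_1=1$, $\|Mx\|_\infty=\omega_1$, and $\theta=\rho/\sqrt{2\omega_1}$. Then $\psi_1\le\theta\omega_1$ and $\psi_2\le\rho^2/(2\theta)$. Also $|F(t)|\le2\theta^2(1+O(\delta))$, so $\psi_3\le(1+O(\delta))\theta$.

Since $\omega_2\ge\omega_1\ge1$, the required upper bounds follow.

*Lower bounds.* Let $\psi(t)=\epsilon$. By the upper bounds we may assume $\epsilon\nu=O(\rho)$. The inequality $\psi_1\le\epsilon$ gives

$$s_1,s_2=O(\rho),\qquad \|s_3\|_\infty\le\epsilon\nu\delta,\qquad s_4=\rho+O(\rho^2).$$

Hence $\|Wt\|_1=O(\rho)$, and both $A^Tt$ and $F(t)$ are $O(\rho^2/\nu)$. The first two blocks of $A^Tt$ now show that

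$$s_2=s_1+O(\rho^2),\qquad \|Ms_1\|_\infty\le\epsilon\nu+O(\delta\rho).\tag{5.1}$$

In case (a), $F(t)=O(\delta\rho^2)$ forces $\|s_1\|_2=(1+O(\delta))\rho/\sqrt2$. Then (5.1) gives $\epsilon\nu\ge(1-O(\delta))\rho\,\omega_2/\sqrt2$.

In case (b), the last component of $A^Tt$ and (5.1) give

$$\rho s_4\le\epsilon\|Wt\|_1\le\epsilon\big(2\|s_1\|_1+O(\delta\rho)\big)\le2\epsilon^2/\omega_1+O(\delta\rho^2).$$

Thus $\epsilon^2\ge(1-O(\delta))\rho^2\omega_1/2$. □

**Theorem 5.2.** *Let $\varphi$ be nondecreasing. Suppose that the relative row-wise backward error for full rank LS problems can be approximated in polynomial time within a factor $\varphi(n)$. Then the width of $h$ points can be approximated in polynomial time within a factor $O(\varphi(O(h^2)))$. If the hypothesis holds only for $y=0$, the conclusion holds with $\varphi^2$ in place of $\varphi$.*

*Proof.* A set of positive width has $k<h$, so $n=O(h^2)$. The number $\delta$ can be chosen of polynomial bit length. The first claim therefore follows from Lemmas 2.1 and 5.1(a).

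For the second we reduce $\omega_2$ to $\omega_1$. Construct a four-wise independent uniform sample space in $\{\pm1\}^k$ with $k'=O(k^2)$ points [1]. Let the rows of $S$ be these points divided by $k'$. The fourth moment inequality [2] gives

$$\|x\|_2/\sqrt3\le\|Sx\|_1\le\|x\|_2.$$

Put

$$M'=\begin{bmatrix}MS^+\\k'R\,(I-SS^+)\end{bmatrix}.$$

Testing with vectors $Sx$ shows that $\omega_1(M')\le\sqrt3\,\omega_2(M)$. Conversely, for any $x'$,

$$\|x'\|_1\le\|S^+x'\|_2+k'\|(I-SS^+)x'\|_\infty\le\Big(\frac1{\omega_2(M)}+\frac1R\Big)\|M'x'\|_\infty.$$

Hence $\omega_1(M')\ge\omega_2(M)/2$. Now apply Lemmas 2.1 and 5.1(b) to a multiple of $M'$, for which $n$ is still $O(h^2)$. □

Combining the theorem with the results on the width quoted above gives the following.

**Corollary 5.3.** *Even for $p=0$ and $y=0$, the relative row-wise backward error cannot be approximated in polynomial time*

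1. *within any constant factor, unless P = NP;*
2. *within $(\log n)^{\delta_1}$, for a certain constant $\delta_1>0$, unless NP has quasi-polynomial time algorithms.*

*A factor $o(\sqrt{\log n})$ in general, or $o((\log n)^{1/4})$ for $y=0$, would give a factor $o(\sqrt{\log h})$ for the width.*

The same holds with a constraint present. Append a new unknown, constrained to be zero, and set the corresponding component of $y$ to zero. Its multiplier $\lambda$ satisfies $|\lambda|\le\psi(t)\|Wt\|_1$, so $\psi_*$ changes by a factor $1+O(\delta)$.

## 6. Concluding remarks.

The row-wise backward error differs in kind from its Frobenius norm counterpart. For the LS problem the latter is given by a singular value, whereas the former admits no polynomial time approximation within a constant factor unless P = NP. The loss can nevertheless be held to $O(\sqrt{\log n})$ for every rational full rank LSE problem, however it is scaled. The gap between this bound and Corollary 5.3 cannot be narrowed on the algorithmic side without progress on the width problem.

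The constants in Algorithm RT are very large, and we do not propose it for practical use. Theorem 2.2 is better suited to experiments such as those in [5]. It has small explicit constants, and every value of $N$ supplies a valid upper bound. Its ratio grows with $\sqrt q$ and $\|y\|_2$, however, and we have not tested it numerically. Finally, the problems in section 5 are both badly scaled and ill conditioned, so our hardness results leave room for sharper estimates on more benign data.
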